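\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TS}{\mathcal{T}}

\title{A Short Correctness Proof for Time-Constrained\\ Temporal Logic Control of Multi-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a multi-affine control system on a rectangular grid and a syntactically co-safe temporal logic formula, Aydin Gol and Belta constructed a switching controller and a set of initial states from which the formula is satisfied before a deadline. We give a short, self-contained proof of their theorem, with the same feedback laws, logarithmic time bounds and initial set. The proof uses no facet reachability theorem, no comparison system and no optimality property of the synthesis algorithm. It makes three boundary conventions explicit: exit facets are shared by two cells, every exit from a cell triggers a switch, and a visit of zero duration counts as a visit.
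\end{abstract}

\section{Introduction}\label{sec:intro}

Temporal logic expresses control tasks in which regions must be visited or avoided in a prescribed order. A standard way to enforce such a task is to replace the dynamics by a finite transition system and to solve a problem on a graph \citep{TP03,KB08}. When the task has a deadline, the graph must also record how long each transition can take.

Multi-affine systems suit this method because their behavior on a rectangle can be read off at the vertices. \citet{BH06} gave vertex conditions for driving all states out through one facet, and \citet{HKB06} treated sets of facets. \citet{AB12} added bounds on the exit times and used them as weights in a reachability game. Their main result (Thm.~2 there) says that the resulting strategy satisfies a syntactically co-safe formula before the deadline, from every state of a computed set. There is also a journal version \citep{AB13}; our numbering and comparisons refer only to the 2012 text.

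In this paper, we reprove that result, under the boundary conventions listed in Remark~\ref{rem:conv}. The original argument has three supports. The first is the facet reachability theorem of \citet{HKB06}, which is quoted. The second is the exit time bound. It is obtained by comparison with a slower scalar system, whose solution is computed, inverted and maximized over initial states, and it is then extended from one exit facet to several. The third is the assertion that a fixed-point algorithm solves the game on a product automaton. We replace the first by a few lines in which the state is truncated to the rectangle, and the second by one change of variable, valid for any set of exit facets. In place of the third, we only observe that the algorithm never increases a cost. The specification automaton is part of the data, and the only result on differential equations that we need is existence and uniqueness for Lipschitz vector fields.

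The individual devices are known, and our contribution is the shorter route through them. The vertex property in Lemma~\ref{lem:vertex} comes from \citet{BH06}. Truncation is customary in the method of lower and upper solutions \citep{DH06}, and dividing a differential inequality by its right-hand side is classical \citep[see, e.g.,][]{Bihari56}. Cost bounds are transferred from abstractions to concrete systems by \citet{MT11} and \citet{RR19}. The descent argument from a Bellman inequality, which we use at the end, appears in \citet[Prop.~2]{JBCJ25}. Among later exit time estimates, the closest is that of \citet[Thm.~13]{AND17} for linear systems, which again passes to a slower system and solves it by separation of variables. The constant-speed estimate, used recently by \citet{ZO26}, is immediate, but it gives larger weights and so does not yield the theorem considered here.

Sec.~\ref{sec:pre} fixes notation and Sec.~\ref{sec:prob} states the problem. Sec.~\ref{sec:facet} treats a single rectangle. Sec.~\ref{sec:strategy} recalls the strategy and proves the theorem. Sec.~\ref{sec:case} illustrates the boundary conventions, and Sec.~\ref{sec:concl} concludes.

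\section{Preliminaries}\label{sec:pre}

\subsection{Transition systems and linear temporal logic}

Syntactically co-safe linear temporal logic (scLTL) formulas over a finite set $\Pi$ are built from propositions $\pi\in\Pi$ and their negations by means of $\vee$, $\wedge$, $\mathcal{U}$ (until) and $\mathcal{F}$ (eventually). A finite word over $\Pi$ is a \emph{good prefix} of a formula $\Phi$ if all its infinite continuations satisfy $\Phi$. The good prefixes form the language of a finite automaton $\A=(S,\Pi,\delta_\A,S_0,S_f)$ with a deterministic, possibly partial, transition map $\delta_\A$, initial states $S_0$ and final states $S_f$ \citep{KV01}. We take $\A$ as given and use only that every word it accepts is a good prefix.

\begin{definition}
A \emph{weighted transition system} $\TS$ consists of finite sets $Q$ of states and $\Sigma$ of inputs, successor sets $\delta(q,\sigma)\subseteq Q$, labels $o(q)\in\Pi$ and weights $w(q,\sigma)\in(0,\infty]$. Its \emph{product} with $\A$ has states $Q\times S$, final states $Q\times S_f$ and successor sets
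\[
\delta_P((q,s),\sigma)=\{(q',s')\mid q'\in\delta(q,\sigma),\ s'=\delta_\A(s,o(q))\}.
\]
\end{definition}

\subsection{Rectangles and multi-affine functions}

A rectangle is a set $R=\prod_{i=1}^N[a_i,b_i]$ with $a_i<b_i$. We write $\V(R)$ for its vertices, and $\V(G)$ and $n_G$ for the vertices and the outer unit normal of a facet $G$. The signed distance to the hyperplane of $G$ is $d_G(x)=n_G^\top(x-v)$, where $v\in\V(G)$. Thus $R$ is the set on which all the $d_G$ are nonpositive. A function on $\R^N$ is \emph{multi-affine} if it is affine in each coordinate when the others are fixed.

\begin{lemma}\label{lem:vertex}
A real multi-affine function that is nonnegative at the vertices of a rectangle, or of a facet, is nonnegative on all of it.
\end{lemma}

\begin{proof}
Start at any point and move the coordinates, one at a time, to an end of their range. The function is affine in the moving coordinate, so one of the two ends does not increase its value. The process ends at a vertex.
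\end{proof}

\section{Problem Formulation}\label{sec:prob}

The control system is
\begin{equation}\label{eq:sys}
\dot x=h(x)+Bu,\qquad x\in\X,\quad u\in U,
\end{equation}
where $h$ is multi-affine, $B\in\R^{N\times m}$, $\X\subset\R^N$ is a rectangle and $U\subset\R^m$ is a polyhedron. A grid divides $\X$ into closed rectangles $R_q$, $q\in Q$, called \emph{cells}. Each cell is labeled by a proposition $o(q)\in\Pi$ that holds on it.

A switching strategy keeps track of a current cell, which contains the state. Suppose that it starts at $t_0=0$ and switches at times $t_1\le\dots\le t_n$, and that $q_j$ is current on $[t_j,t_{j+1}]$. The \emph{word} produced by time $t_n$ is $o(q_0)\dots o(q_{n-1})$. The trajectory \emph{satisfies $\Phi$ in time less than $T$} if this word is a good prefix of $\Phi$ for some $n$ with $t_n<T$.

\begin{problem}\label{prob}
For an scLTL formula $\Phi$ and a deadline $T>0$, construct a set $\X_0\subseteq\X$ and a strategy under which every trajectory of \eqref{eq:sys} from $\X_0$ satisfies $\Phi$ in time less than $T$.
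\end{problem}

The next two sections describe the solution of \citet{AB12} and prove it correct.

\section{Facet Reachability Problems}\label{sec:facet}

Fix a rectangle $R$ and a nonempty set $\E$ of its facets, the \emph{exit facets}. Let $k$ be a multi-affine feedback with $k(v)\in U$ at every vertex. Lemma~\ref{lem:vertex}, applied to each inequality defining $U$, gives $k(R)\subseteq U$. The closed-loop field $f=h+Bk$ is multi-affine. We call $k$ \emph{admissible} for $\E$ if
\begin{equation}\label{eq:block}
n_G^\top f(v)\le 0\qquad\text{for all facets } G\notin\E\text{ and all } v\in\V(G).
\end{equation}

For $F\in\E$, let $\overline F$ be the opposite facet and $\ell$ the distance between the two. Put
\[
\alpha=\min_{v\in\V(\overline F)}n_F^\top f(v),\qquad
\beta=\min_{v\in\V(F)}n_F^\top f(v),\qquad
\rho(y)=\alpha+(\beta-\alpha)\frac{y}{\ell}.
\]
If $\alpha,\beta>0$, then $\rho>0$ on $[0,\ell]$, and we set
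\begin{equation}\label{eq:TF}
T^F=\int_0^\ell\frac{dy}{\rho(y)}=\frac{\ell}{\beta-\alpha}\ln\frac{\beta}{\alpha},
\end{equation}
where the last expression means $\ell/\alpha$ if $\alpha=\beta$. Otherwise we set $T^F=\infty$. Finally, let $T^\E=\min_{F\in\E}T^F>0$. These are the bounds of \citet[Prop.~1 and Cor.~1]{AB12}.

\begin{proposition}\label{prop:exit}
Let $k$ be admissible for $\E$, with $T^\E<\infty$. From every point of $R$, the equation $\dot x=f(x)$ has a longest solution $x:[0,\tau]\to R$. It satisfies $\tau\le T^\E$, and $x(\tau)$ lies on an exit facet.
\end{proposition}

\begin{proof}
Let $P:\R^N\to R$ truncate each coordinate $x_i$ to $[a_i,b_i]$. The field $f\circ P$ is globally Lipschitz and equals $f$ on $R$. We may therefore work with the unique solution of $\dot x=f(P(x))$, which exists for all $t\ge0$.

Choose $F\in\E$ with $T^F=T^\E$, and let $y=-d_{\overline F}(x)$. The multi-affine function $n_F^\top f(x)-\rho(y)$ of $x$ is nonnegative at the vertices of $R$, by the definition of $\alpha$ and $\beta$. Hence $\dot y\ge\rho(y)$ in $R$, by Lemma~\ref{lem:vertex}. If $x([0,t])\subseteq R$, it follows that
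\[
t\le\int_0^t\frac{\dot y(r)}{\rho(y(r))}\,dr=\int_{y(0)}^{y(t)}\frac{dy}{\rho(y)}\le T^F .
\]
As $R$ is closed, there is a largest such $t$. This is $\tau$.

For $G\notin\E$, Lemma~\ref{lem:vertex} and \eqref{eq:block} give $n_G^\top f\le0$ on $G$. Whenever $d_G(x)>0$ we have $P(x)\in G$, and so $\frac{d}{dt}d_G(x)\le0$. Thus $d_G(x(t))$ never becomes positive. If $x(\tau)$ were on no exit facet, the distances $d_G(x(t))$ with $G\in\E$ would be negative at $\tau$ and for a while afterwards. The solution would then stay in $R$ beyond $\tau$, a contradiction.
\end{proof}

\begin{remark}
\citet{AB12} select the values $k(v)$ by linear programs that impose \eqref{eq:block} with a margin $\epsilon$. Prop.~\ref{prop:exit} does not depend on this selection and covers every $\epsilon\ge0$.
\end{remark}

\section{Control Strategy}\label{sec:strategy}

\paragraph{Abstraction.}
The states of $\TS$ are the cells. An input at $q$ is a nonempty set $\E$ of facets of $R_q$, each shared with another cell, for which an admissible feedback $k_{q,\E}$ has been chosen. The set $\delta(q,\E)$ consists of the cells across these facets, and $w(q,\E)=T^\E$.

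\paragraph{Costs.}
On the product of $\TS$ and $\A$, start with $J=0$ at the final states and $J=\infty$ elsewhere. An \emph{update} takes a state $p=(q,s)$ and an input $\E$ at $q$ such that $\delta_P(p,\E)\ne\emptyset$ and
\begin{equation}\label{eq:update}
c:=w(q,\E)+\max_{p'\in\delta_P(p,\E)}J(p')<J(p),
\end{equation}
and sets $J(p)=c$ and $\Omega(p)=\E$. Let $(J,\Omega)$ be the result of any finite sequence of updates. Alg.~1 of \citet{AB12} is the case in which $p$ is drawn from a work list and $\E$ minimizes $c$. Define
\begin{equation}\label{eq:X0}
\X_0=\bigcup\{R_q\mid J(q,s)<T\text{ for some }s\in S_0\}.
\end{equation}

\paragraph{Strategy.}
Given $x(0)\in\X_0$, start at any $(q_0,s_0)$ with $x(0)\in R_{q_0}$, $s_0\in S_0$ and $J(q_0,s_0)<T$. At a non-final state $p=(q,s)$ with $J(p)<T$, apply $k_{q,\Omega(p)}$ for as long as the trajectory stays in $R_q$. Then choose any facet in $\Omega(p)$ that contains $x$, and switch to $(q',\delta_\A(s,o(q)))$, where $q'$ is the cell across that facet. Stop at the first final state. The component $s$ is the memory of the control automaton $\A^C$ of \citet{AB12}.

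\begin{remark}\label{rem:conv}
The original paper treats cell boundaries informally. Its proof matches each continuous trajectory with a run of $\TS$, and we have made this precise through three conventions.
\begin{enumerate}
\item[(i)] Exit facets are shared by two cells. An exit through the boundary of $\X$ would have no successor in $\TS$.
\item[(ii)] Every exit triggers a switch. The original rule switches when an exit facet is met with positive outward speed, which can happen only at the time $\tau$ of Prop.~\ref{prop:exit}. We also switch at $\tau$ when that speed is zero.
\item[(iii)] Each current cell contributes its label to the word, even if $t_{j+1}=t_j$.
\end{enumerate}
Sec.~\ref{sec:case} shows why (ii) and (iii) are needed.
\end{remark}

\begin{theorem}[\citealp{AB12}]\label{thm:main}
With the conventions of Remark~\ref{rem:conv}, the strategy is well defined from every point of $\X_0$ and keeps $x\in\X$ and $u\in U$. Every resulting trajectory of \eqref{eq:sys} switches finitely often and satisfies $\Phi$ in time at most $J(q_0,s_0)<T$.
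\end{theorem}

\begin{proof}
A non-final state $p=(q,s)$ with $J(p)<\infty$ has been updated at least once. Consider its last update. Since no cost ever increases, \eqref{eq:update} gives
\begin{equation}\label{eq:bellman}
J(p)\ge w(q,\Omega(p))+J(p')\qquad\text{for all }p'\in\delta_P(p,\Omega(p)).
\end{equation}

Suppose that at time $t_j$ the strategy is at a non-final state $p_j=(q_j,s_j)$ with $J(p_j)<T$ and $x(t_j)\in R_{q_j}$. The weight $w_j=w(q_j,\Omega(p_j))$ is positive, and it is finite by \eqref{eq:bellman}. By Prop.~\ref{prop:exit}, the next switch takes place on a facet in $\Omega(p_j)$ at a time $t_{j+1}\le t_j+w_j$. Until then, $x\in R_{q_j}$ and $u\in U$. Whichever facet is chosen, $x(t_{j+1})\in R_{q_{j+1}}$ and $p_{j+1}\in\delta_P(p_j,\Omega(p_j))$. So \eqref{eq:bellman} yields
\[
J(p_{j+1})<J(p_j)\qquad\text{and}\qquad t_{j+1}+J(p_{j+1})\le t_j+J(p_j).
\]
By the first inequality, the step can be repeated as long as the state is not final, and no state recurs. The product is finite, so a final state $p_n$ is reached. By the second inequality, $t_n\le J(p_0)<T$. Finally, $s_0\dots s_n$ is an accepting run of $\A$ on $o(q_0)\dots o(q_{n-1})$, so this word is a good prefix of $\Phi$.
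\end{proof}

\begin{remark}
The theorem applies to every labeled grid, and hence to those produced by the refinement procedure of \citet{AB12}. It also applies if their Alg.~1 is interrupted after any update. That algorithm does terminate. Every finite cost is a sum of weights taken from a finite set of positive numbers, and only finitely many such sums lie below a given bound. So there are finitely many updates, and each pass without an update shortens the work list.
\end{remark}

\section{Case Study}\label{sec:case}

Let $\dot x=u$ with $U=[-1,1]$, and let the cells $[0,1]$, $[1,2]$, $[2,3]$ have labels $\pi_0$, $\pi_1$, $\pi_2$. Take $\Phi=\mathcal{F}(\pi_2\wedge\mathcal{F}\pi_0)$ and $T=5$. The fastest feedbacks are $u=\pm1$, and all weights equal $1$. With the automaton in its initial state, the optimal costs of the three cells are $5$, $4$ and $3$, so $\X_0=[1,3]$. From $x(0)\in(1,2)$, the state moves to $2$, reverses at once and moves to $1$. It produces the good prefix $\pi_1\pi_2\pi_1\pi_0$ at time $3-x(0)$. The state meets $[2,3]$ at a single instant. Thus, if only visits of positive duration were counted, the construction would fail on an open set of initial states. Convention (iii) is therefore needed for the theorem itself, whatever its proof.

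For convention (ii), take $f(x)=(1,x_1)$ on $[-1,1]\times[-1,0]$, and let every facet except the left one be an exit facet. Then \eqref{eq:block} holds and $T^\E=2$. The trajectory $(t,t^2/2)$ leaves through the top facet at $t=0$ with zero normal speed. A rule that waited for positive outward speed would miss this exit.

\section{Conclusion}\label{sec:concl}

We proved the correctness theorem of \citet{AB12}, with its boundary conventions made explicit, directly from the vertex inequalities. Within a cell, one integral bounds the duration of the stay, and truncation shows that the stay ends on an exit facet. Across cells, the elapsed time plus the current cost does not increase from one switch to the next, whether or not the costs are optimal.

\end{document}
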